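# HOW COMPACT CAN THE LINEARIZATION OF A SPARSE NONLINEAR 0–1 INEQUALITY BE?

Claude

*Autonomous unpublished manuscript*

A multilinear 0–1 inequality can be replaced by a system of linear inequalities in the same variables, and Balas and Mazzola showed how to shorten such systems by extending covers. We ask how short the system can be made, in the worst case, at a given density. Suppose that the nonlinear terms involve at most $q$ variables and have density at most $\delta$, where $1/q\le\delta\le1/\log q$. The linear part is arbitrary and may involve further variables. With $t=\log q/\log(1/\delta)$, we prove that the worst-case number of inequalities needed is $2^q/(2t)^{\Theta(1/\delta)}$, and that it is $2^q/t^{(1+o(1))/\delta}$ as $t\to\infty$. The Balas–Mazzola inequalities attain these estimates for quadratic constraints, but miss the second for cubic ones. If all nonlinear terms have positive coefficients, the worst-case number is $2^q/(\delta q)^{(1+o(1))/\delta}$ as $\delta q\to\infty$, and the Balas–Mazzola inequalities attain this in every degree.

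*Key words:* Nonlinear 0–1 Programming, Compact Linear Equivalent, Extended Covers, Density, Order Ideals.

## 1. Introduction

In this paper we study the inequality

$$f(x)+\ell(x,y)\le b,\qquad f(x)=\sum_{j\in N}a_j\prod_{i\in Q_j}x_i, \tag{1}$$

where $x\in\{0,1\}^Q$, $|Q|=q$, $y$ is a 0–1 vector of any dimension, and $\ell$ is linear. The sets $Q_j\subseteq Q$ are distinct and have at least two elements, and the $a_j$ are nonzero. A *linear equivalent* of (1) is a system of linear inequalities in $(x,y)$ with the same 0–1 solutions.

Granot and Hammer [6] gave a linear equivalent consisting of generalized covering inequalities. Balas and Mazzola [2] embedded it in a larger family $\mathcal F$. In [3] they used dominance within $\mathcal F$ to obtain more compact equivalents, and found experimentally that the advantage over covering inequalities grows with the density of the constraint. This suggests two questions. How compact a linear equivalent can be guaranteed at a given density? And can the guarantee be improved by going outside $\mathcal F$?

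Jeroslow [8] showed that every subset of $\{0,1\}^n$ is defined by at most $2^{n-1}$ inequalities, and that this many may be needed. The least number for a given set was studied by Hammer, Ibaraki and Peled [7], and its analogue over all integer points by Kaibel and Weltge [9]. More recent extremal results on pseudo-Boolean functions count auxiliary variables [1, 16]. The only general bound in terms of density known to us comes from the familiar fact that fixing the variables of a vertex cover makes $f$ linear (see, e.g., [4]). It is stated as (5) below. We know of no earlier result on how far it is from the truth.

Define the *density* of $f$ to be

$$\frac1{q^2}\sum_{j\in N}|Q_j|(|Q_j|-1).$$

For a quadratic this is $2|N|/q^2$. Let $\lambda(f)$ be the least number such that every inequality (1) with nonlinear part $f$ has a linear equivalent with at most $\lambda(f)$ members. Define $\lambda_{\mathcal F}(f)$ in the same way for linear equivalents contained in $\mathcal F$. Both numbers are at most $2^q$, and we measure compactness by the *savings*

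$$s(f)=q-\log\lambda(f),\qquad s_{\mathcal F}(f)=q-\log\lambda_{\mathcal F}(f).$$

All logarithms are to base 2. Throughout the paper we assume

$$q\ge4,\qquad \frac1q\le\delta\le\frac1{\log q},\qquad t=\frac{\log q}{\log(1/\delta)}. \tag{2}$$

Thus $\delta=q^{-1/t}$ and $1\le t\le\log q$. All asymptotic estimates are uniform over this range. Table 1 summarizes our results.

**Table 1.** Smallest saving among functions of density at most $\delta$

| Nonlinear part | Arbitrary inequalities | Members of $\mathcal F$ |
|---|---|---|
| Quadratic | $\delta^{-1}\log t$ | $\delta^{-1}\log t$ |
| Degree at most 3, or unrestricted | $\delta^{-1}\log t$ | $\Theta(\delta^{-1})$ |
| All $a_j>0$, quadratic or of unrestricted degree | $\delta^{-1}\log(\delta q)$ | $\delta^{-1}\log(\delta q)$ |

The entries $\delta^{-1}\log t$ hold up to a factor $1+o(1)$ as $t\to\infty$; for every $t$, these savings have order $\delta^{-1}\log 2t$. The last row holds up to a factor $1+o(1)$ as $\delta q\to\infty$.

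In Section 2 we reduce the two questions to covering problems on the cube. Section 3 constructs compact linear equivalents. Section 4 gives the matching examples, which are quadratics with all $a_j=-1$. Its main tool is a bound on the number of ideals of a partially ordered set. Section 5 treats positive coefficients.

We close this section by recalling $\mathcal F$ in the form that we need. Write $\bar x_i=1-x_i$. A *minorant* of $f$ is an affine function $g$ with $g\le f$ on $\{0,1\}^Q$. We call it *termwise* if it is obtained by replacing

- each term with $a_j>0$ by $0$ or by $a_j(1-\sum_{i\in Q_j}\bar x_i)$, and
- each term with $a_j<0$ by $a_jx_i$ for some $i\in Q_j$.

The members of $\mathcal F$ arise from such replacements, followed by a reduction of coefficients that preserves the 0–1 solutions [2; 3, Section 1]. The construction also allows a negative or linear term to be replaced by its minimum value, but this can only enlarge the solution set. Consequently every member of $\mathcal F$ is implied, on 0–1 points, by an inequality

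$$g(x)+\ell(x,y)\le b \tag{3}$$

with $g$ termwise. Conversely, every such inequality that excludes some 0–1 point is equivalent to a member of $\mathcal F$. In computing $\lambda_{\mathcal F}$ we may therefore work with the termwise inequalities (3).

## 2. Contact sets

The *contact set* of a minorant $g$ is $\{x\in\{0,1\}^Q\mid g(x)=f(x)\}$. It is called termwise if $g$ is. Every point lies in a termwise contact set. Let $\mu(f)$ be the least number of contact sets that cover the cube, and let $\mu_{\mathcal F}(f)$ be the least number of termwise ones that do so.

**Theorem 1.** *For every $f$, $\lambda(f)\le\mu(f)$ and $\lambda_{\mathcal F}(f)\le\mu_{\mathcal F}(f)$. If the $a_j$ are integers, equality holds in both relations. It is attained by an inequality (1) whose encoding length is polynomial in $q$ and in the encoding length of $f$.*

**Proof.** If the contact sets of some minorants cover the cube, the corresponding inequalities (3) are equivalent to (1). This proves the first statement.

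Now let the $a_j$ be integers. Call $X\subseteq\{0,1\}^Q$ *bad* if it lies in no contact set. The minorants that touch $f$ at a given point form a convex subset of $\mathbb R^{q+1}$. By Helly's theorem, every bad set therefore contains a bad set $X$ with $2\le|X|\le q+2$.

Let $\xi$ be uniformly distributed on such an $X$. Every minorant satisfies $g(E\xi)<Ef(\xi)$. By linear programming duality, there is a random 0–1 point $u$ with $Eu=E\xi$ and $Ef(u)<Ef(\xi)$. Taking a basic solution for the distribution of $u$ and applying Cramer's rule, we obtain

$$Eu=E\xi,\qquad Ef(u)\le Ef(\xi)-1/K,\qquad K=(q+2)!.$$

Let $B=\sum_j|a_j|$, and write $K(f(x)+B)=\sum_{l=0}^h2^ld_l(x)$ with binary digits $d_l(x)$. Put $R=2(q+2)$. Introduce vectors $y_0,\dots,y_h$ of $2Rq+1$ variables each, and let $|y_l|$ denote the sum of the entries of $y_l$. The inequality

$$K(f(x)+B)+\sum_{l=0}^h2^l\bigl(|y_l|-Rq-1\bigr)\le-1 \tag{4}$$

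has polynomial encoding length, and takes the form (1) after division by $K$. Let $y_l^x$ consist of $R$ copies of $(x,\bar x)$ followed by $1-d_l(x)$. At $(x,y^x)$ the left side of (4) is $0$, so this point is infeasible.

We claim that no linear inequality valid for the solutions of (4) cuts off $(x,y^x)$ for all $x$ in a bad set. It suffices to show that, for $X$, $\xi$, $u$ as above, the point $(E\xi,\hat y)$ with $\hat y=Ey^\xi$ is a convex combination of solutions.

Let $\eta_l=Ed_l(u)-Ed_l(\xi)$, so that $\sum_l2^l\eta_l\le-1$. The vectors $e_0$ and $2e_l-e_{l+1}$, $0\le l<h$, form a basis of $\mathbb Z^{h+1}$, in which the first coordinate of $\eta$ is $\sum_l2^l\eta_l$. Round each coordinate of $\eta$ in this basis up or down at random, preserving its mean. This gives an integer vector $\zeta$ with

$$E\zeta=\eta,\qquad \sum_l2^l\zeta_l\le-1,\qquad|\zeta_l-\eta_l|\le3.$$

Put $n_l=Rq+1-d_l(u)+\zeta_l$. Every 0–1 point $(u,y)$ with $|y_l|=n_l$ for all $l$ satisfies (4). Moreover, $En_l=|\hat y_l|$ and $|n_l-En_l|\le4$.

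At least $2R$ entries of $\hat y_l$ lie between $1/(q+2)$ and $1-1/(q+2)$. Distribute the amount $n_l-En_l$ equally over these entries. The resulting vector $y'_l$ has entries in $[0,1]$ and integer sum $n_l$, so it is a convex combination of 0–1 vectors with that sum. Hence $(u,y')$ lies in the convex hull of the solutions, and so does its mean $(E\xi,\hat y)$. This proves the claim.

It follows that every linear equivalent of (4) has at least $\mu(f)$ members. Finally, a termwise minorant $g$ is integer valued, so its inequality cuts off $(x,y^x)$ only if $g(x)=f(x)$. At least $\mu_{\mathcal F}(f)$ members of $\mathcal F$ are therefore needed. □

Let $G(f)$ be the graph on $Q$ in which two indices are adjacent if some $Q_j$ contains both. The density of a graph with $m$ vertices and $e$ edges is defined as $2e/m^2$. The density of $G(f)$ is at most that of $f$, with equality for quadratics.

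For $A\subseteq Q$, let $f_A$ be the sum of the terms with $Q_j\subseteq A$. For $w\in\{0,1\}^{Q\setminus A}$, let $f_w$ be the nonlinear part of the polynomial obtained by substituting $w$ and collecting like terms.

**Lemma 1.** (i) *If $X$ is a contact set of $f_w$, then $X\times\{w\}$ lies in a contact set of $f$.*

(ii) *Suppose that every $Q_j$ either lies in $A$ or meets $A$ in at most one index, as is always the case for quadratics. If $X$ is a termwise contact set of $f_A$, then $X\times\{w\}$ lies in a termwise contact set of $f$.*

**Proof.** (i) To the given minorant add the affine part of the substituted polynomial, and subtract a large multiple of the Hamming distance of $x_{Q\setminus A}$ from $w$.

(ii) Consider a term not contained in $A$. If $w_i=0$ for some $i\in Q_j\setminus A$, replace the term by $0$ or by $a_jx_i$, according to its sign. Otherwise replace it by $a_j(1-\sum_{i\in Q_j}\bar x_i)$ or by $a_jx_i$, taking $i\in Q_j\cap A$ if there is such an index. Each replacement is exact whenever $x_{Q\setminus A}=w$. □

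Suppose that $f$ has density at most $\delta$. By Turán's theorem, $G(f)$ has a stable set $A$ of size at least $q/(\delta q+1)$. Since $f_A=0$, part (ii) gives

$$s(f)\ge s_{\mathcal F}(f)\ge\frac q{\delta q+1}\ge\frac1{2\delta}. \tag{5}$$

## 3. Constructing compact linear equivalents

We now improve (5) by the factor $\log t$. We first find one large contact set, and then show how to cover the cube efficiently with such sets.

In this section $0<\varepsilon\le\frac12$. In a graph of density at most $\gamma$, a uniformly random vertex set of given size induces expected density at most $\gamma$. By Markov's inequality,

$$\Pr[\text{the induced density is at most }(1+\varepsilon)\gamma]\ge\varepsilon/2. \tag{6}$$

We also need a standard reduction to bounded degree.

**Lemma 2.** *A graph with $m$ vertices and density at most $\gamma$ has an induced subgraph with $m'\ge\varepsilon m$ vertices and maximum degree at most $(1+\varepsilon)\gamma m'$.*

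**Proof.** While $i$ vertices remain, delete one of degree greater than $(1+\varepsilon)\gamma i$, if there is one. Suppose that $m'$ remain at the end. Counting deleted edges gives $(1+\varepsilon)(m^2-m'^2)\le m^2$. Hence $m'^2\ge\varepsilon m^2/(1+\varepsilon)\ge\varepsilon^2m^2$. □

The next lemma uses the common-neighborhood argument familiar from quantitative forms of the Erdős–Stone theorem, where a similar ratio of logarithms occurs (Chvátal and Szemerédi [5]).

**Lemma 3.** *Let $f$ be a quadratic in $m$ variables, of density at most $\gamma\le1$. Let $k$ be a positive integer with $(22/\gamma)^k\le\varepsilon^3m$. Then $f$ has a termwise contact set with at least $(k+1)^{(1-\varepsilon)/\gamma}$ points.*

**Proof.** We work in the subgraph of $G(f)$ given by Lemma 2. Call a vertex set *uniform* if the terms inside it, if any, all have the same sign. By Ramsey's theorem, any $4^k$ vertices include a uniform set of size $k$. Let $S$ be a largest vertex set that can be partitioned into uniform sets of size at most $k$, with no edge between different parts.

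Suppose that $|S|<(1-\varepsilon)k/\gamma$. Fewer than $(1-\varepsilon^2)m'$ vertices then have $k$ or more neighbors in $S$. So the number of vertices outside $S$ with fewer than $k$ neighbors in $S$ is at least

$$\varepsilon^3m-k/\gamma\ge(4e/\gamma)^k.$$

The number of subsets of $S$ with fewer than $k$ elements is at most $\sum_{i<k}(k/\gamma)^i/i!\le(e/\gamma)^k$. Hence $4^k$ vertices outside $S$ have the same neighborhood $T$ in $S$, with $|T|<k$. They include a uniform $k$-set $P$, and $(S\setminus T)\cup P$ contradicts the choice of $S$. Thus $|S|\ge(1-\varepsilon)k/\gamma$.

Consider a part $P$ of $S$. If its terms are positive, replace them by $0$. This is exact at the origin and at the unit vectors of $\{0,1\}^P$. If they are negative, order $P$ and replace each product by its later variable. This is exact at the incidence vectors of the initial segments. In either case we obtain $|P|+1$ points. So $f_S$ has a termwise contact set of size at least

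$$\prod_P(|P|+1)\ge\prod_P(k+1)^{|P|/k}=(k+1)^{|S|/k}.$$

Lemma 1(ii) completes the proof. □

**Theorem 2.** *As $t\to\infty$, every quadratic $f$ of density at most $\delta$ satisfies*

$$\mu_{\mathcal F}(f)\le2^q\,t^{-(1-o(1))/\delta}.$$

**Proof.** Fix $\varepsilon$, and put

$$m=\lfloor q^{1/3}\rfloor,\quad\gamma=(1+\varepsilon)^2\delta,\quad k=\lfloor t/7\rfloor,\quad K=\lceil(k+1)^{(1-\varepsilon)/\gamma}\rceil.$$

By (2), $t\to\infty$ forces $q\to\infty$ and $\delta\to0$. For large $t$ we therefore have $(22/\gamma)^k\le\delta^{-2k}\le q^{2/7}\le\varepsilon^3m$, as Lemma 3 requires.

Choose $m$ disjoint subsets of $Q$, each of size $m^2$, at random. By (6), for some choice at least $\varepsilon m/2$ of them induce density at most $(1+\varepsilon)\delta$. Call these sets *blocks*.

We first cover a fixed fraction of $\{0,1\}^V$, where $V$ is a block. Let $A$ be a random $m$-subset of $V$, conditioned on inducing density at most $\gamma$. By (6), the conditioning event has probability at least $\varepsilon/2$. For each possible $A$, use Lemma 3 to select a set $X_A$ of exactly $K$ points in a termwise contact set of $f_A$. For $x\in\{0,1\}^V$ define

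$$\rho_A(x)=\frac{2^m}K\,\mathbf 1[x_A\in X_A],\qquad\rho(x)=E_A\,\rho_A(x).$$

For uniform $x$, each $\rho_A$ has mean 1. Given $x_{A\cap A'}$, the variables $\rho_A$ and $\rho_{A'}$ are independent, and the conditional mean of $\rho_{A'}$ is at most $2^{|A\cap A'|}$. Thus $E_x\rho_A\rho_{A'}\le2^{|A\cap A'|}$. If $A$ is a fixed $m$-subset and $A'$ an unconditioned random one, then

$$E\,2^{|A\cap A'|}=\sum_{J\subseteq A}\Pr[J\subseteq A']\le(1+1/m)^m\le e.$$

It follows that $E_x\rho^2\le4e/\varepsilon^2$. By the Paley–Zygmund inequality, $\rho(x)\ge\frac12$ on a fraction at least $\varepsilon^2/(16e)$ of the points.

Let $w$ be uniform in $\{0,1\}^{V\setminus A}$. The random set $X_A\times\{w\}$ lies in a termwise contact set of $f_V$, and it contains $x$ with probability $K2^{-|V|}\rho(x)$. Take $\lceil2^{|V|+1}/K\rceil$ independent copies. Each $x$ with $\rho(x)\ge\frac12$ is covered with probability at least $1-1/e$. Hence some family of at most $3\cdot2^{|V|}/K$ termwise contact sets of $f_V$ covers a fraction at least $\theta=\varepsilon^2/100$ of $\{0,1\}^V$.

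We now use the blocks $V_1,V_2,\dots$ in turn, a device known from covering codes [11]. At stage $i$, combine each set of the family for $V_i$ with each $w\in\{0,1\}^{Q\setminus V_i}$ whose restriction to every earlier block is uncovered by that block's family. By Lemma 1(ii), this takes at most $3(1-\theta)^{i-1}2^q/K$ termwise contact sets of $f$. A point is left over only if its restriction to every block is uncovered. Covering such points singly, we obtain

$$\mu_{\mathcal F}(f)\le2^q\left(\frac3{\theta K}+e^{-\theta\varepsilon m/2}\right).$$

Since $\log K=O(q^{1/t}\log t)=o(m)$, the second term is negligible. Also

$$\log K\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\,\delta^{-1}\log(t/7).$$

As $\varepsilon$ is arbitrary, the theorem follows. □

If arbitrary minorants are allowed, no restriction on the degree is needed.

**Theorem 3.** *As $t\to\infty$, every $f$ of density at most $\delta$ satisfies*

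$$\mu(f)\le2^q\,t^{-(1-o(1))/\delta}.$$

**Proof.** Call a term *long* if $|Q_j|>\sqrt q$, and *short* otherwise. By the definition of density, there are at most $q$ long terms, and at most $q^{5/2}$ triples of indices lie in short terms.

Fix $\varepsilon$ and put $m=\lfloor q^{1/7}\rfloor$. A random $m$-subset of $Q$ contains such a triple with probability at most $q^{5/2}(m/q)^3=o(1)$. By (6), for large $t$ there is an $m$-set $A$ that contains no such triple and induces density at most $\delta'=(1+\varepsilon)\delta$ in $G(f)$.

For all but a fraction $q2^{m-\sqrt q}$ of the vectors $w\in\{0,1\}^{Q\setminus A}$, every long term vanishes. For these $w$, the function $f_w$ is a quadratic of density at most $\delta'$. When $t$ is large, the pair $(m,\delta')$ satisfies (2), with parameter $t'\ge t/8$. Apply Theorem 2 and Lemma 1(i) to these $w$, and cover the remaining points singly. This gives

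$$\mu(f)\le2^q\left((t/8)^{-(1-o(1))/\delta'}+q2^{m-\sqrt q}\right).$$

The second term is again negligible, and $\varepsilon$ is arbitrary. □

## 4. Inequalities with no compact linear equivalent

For a graph $G$ on $Q$, put $f^G(x)=-\sum_{uv\in E(G)}x_ux_v$. An *ideal* of a partially ordered set (poset) is a subset closed downward. The following lemma is a form of the well-known lattice property of the minimizers of a submodular function (see [12]).

**Lemma 4.** *For every contact set $X$ of $f^G$ there is a partial order on $Q$ in which adjacent vertices are comparable and every $x\in X$ is the incidence vector of an ideal.*

**Proof.** Let $x,x'\in X$. The quantity

$$f^G(x)+f^G(x')-f^G(x\wedge x')-f^G(x\vee x')$$

counts the edges $uv$ with $x_u=x'_v=1$ and $x_v=x'_u=0$. The same expression vanishes for an affine function. Since a minorant touches $f^G$ at $x$ and $x'$, the quantity is nonpositive, and there is no such edge.

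Thus, for each edge $uv$, one of the relations $x_u\ge x_v$ and $x_v\ge x_u$ holds throughout $X$. List the vertices $v$ by nonincreasing value of $\sum_{x\in X}x_v$. If $uv$ is an edge and $u$ precedes $v$, then $x_u\ge x_v$ on $X$. Put $u<v$ for each such edge, and take the transitive closure. □

We therefore need a sparse graph for which all these orders have few ideals. Call a family of vertex sets *separated* if they are disjoint and no edge joins two of them. In a poset, the term refers to the comparability graph.

Karlin, Oveis Gharan and Weber [10] and Palmer and Pálvölgyi [13] bounded the number of ideals of posets covered by heavily intersecting chains, in order to count stable matchings. The next lemma is a bound of the same kind under a different hypothesis. Its last step is the random-order encoding method of Radhakrishnan [14], also used in [13].

**Lemma 5.** *Let $P$ be a poset with $q$ elements, partitioned into $n$ chains, some of which may be empty. Let $C$ and $m_0$ be positive integers. Suppose that $mr\le Cn$ whenever $P$ contains $m\ge m_0$ separated sets of size $r$. Then the logarithm of the number of ideals of $P$ is at most*

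$$n\log C+O(n+m_0\log q),$$

*where the implied constant is absolute.*

**Proof.** Let $P'$ consist of the elements in positions $C,2C,\dots$ of each chain. An ideal of $P'$ is the trace of at most $C^n$ ideals of $P$. It suffices to show that $P'$ has $2^{O(n+m_0\log q)}$ ideals.

A *run* is a set of consecutive elements of one of the chains of $P'$. If $m\ge m_0$ runs of length $r$ are separated, then so are the segments that they span in the chains of $P$. These segments have $(r-1)C+1$ elements each, so

$$m(r-1)\le n. \tag{7}$$

Fix an ideal $I$ of $P'$. For $v\in I$, let $h(v)$ be the number of $v'\in I$ with $v'\ge v$. For $v\in P'\setminus I$, let $h(v)$ be the number of $v'\in P'\setminus I$ with $v'\le v$. We claim that, for every positive integer $k$,

$$|\{v\in I\mid h(v)\le k\}|\le4m_0k+8n\sqrt k. \tag{8}$$

Let $W$ be the set in (8), and let $w=|W|$. We may assume $w\ge8n$. Put $r=\lfloor w/(2n)\rfloor$, so that $r-1\ge w/(4n)$. The set $W$ meets each chain in consecutive elements, and hence contains at least $w-nr\ge w/2$ runs of length $r$.

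Two of these runs, $B$ and $B'$, are separated unless $\min B\le\max B'$ or $\min B'\le\max B$. A run of length $r$ is determined by its top element. So for given $B$, the first relation holds for at most $h(\min B)\le k$ runs $B'$, including $B$ itself. The graph that joins nonseparated runs thus has average degree at most $2k-2$. By Turán's theorem there are $m\ge w/(4k)$ separated runs.

If $m<m_0$, then $w<4m_0k$. Otherwise (7) gives $w^2/(16nk)\le n$, that is, $w\le4n\sqrt k$. This proves (8).

The same argument, with the order reversed, applies to $P'\setminus I$. Grouping the elements according to $2^{i-1}<h(v)\le2^i$, we obtain

$$\sum_{v\in P'}\frac1{h(v)}\le2\sum_{i=0}^{\lceil\log q\rceil}2^{1-i}\bigl(4m_02^i+8n2^{i/2}\bigr)=O(n+m_0\log q). \tag{9}$$

Now take any listing of $P'$, and encode an ideal $I$ by scanning the list. Skip $v$ if an element already scanned lies in $I$ and above $v$, or lies outside $I$ and below $v$. Otherwise write one bit stating whether $v\in I$. A decoder who knows the listing can follow the scan, so this is a prefix code. Its average length over all ideals is therefore at least the logarithm of their number.

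For a fixed ideal and a random listing, $v$ costs a bit exactly when it comes first among the elements counted by $h(v)$. This has probability $1/h(v)$. By (9), some listing gives average length $O(n+m_0\log q)$. □

The hypothesis of Lemma 5 will be enforced by a random intersection graph.

**Lemma 6.** *Let $m_0\ge2$ and $L\ge1$ be integers, and put $c=\lceil2\log q/\log m_0\rceil$. There is a graph on $Q$, of density at most $2c/L$, in which any $m\ge m_0$ separated sets of size $r$ satisfy $mr<8L$.*

**Proof.** Give each vertex an independent uniform word in $\{1,\dots,L\}^c$. Join two vertices if their words agree in some position. The expected density is at most $c/L$, so the density condition holds with probability at least $\frac12$.

Fix $m\ge m_0$ and $r$ with $mr\ge8L$, and fix disjoint $r$-sets $B_1,\dots,B_m$. If they are separated, then for each position there is a map $\{1,\dots,L\}\to\{1,\dots,m\}$ that sends to $i$ all letters used there by $B_i$, for every $i$. A given map, with fibers of relative sizes $p_1,\dots,p_m$, does this with probability $\prod_ip_i^r\le m^{-mr}$. There are $m^L$ maps, and the positions are independent. So the sets are separated with probability at most $m^{c(L-mr)}$.

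Since $m^c\ge q^2$, there are at most $q^{mr}\le m^{cmr/2}$ choices of the sets. The probability that some choice is separated is at most

$$m^{c(L-mr/2)}\le m^{-3c}\le q^{-6}.$$

Summing over at most $q^2$ pairs $(m,r)$ gives less than $\frac12$. □

**Theorem 4.** *For all $q$ and $\delta$ satisfying (2), there is a quadratic $f$ of density at most $\delta$, with all $a_j=-1$, such that*

$$s(f)\le\delta^{-1}\bigl(\log t+O(\log\log4t)\bigr).$$

**Proof.** Put

$$\varepsilon=\frac1{\log4t},\qquad n=\left\lceil\frac1{(1-\varepsilon)\delta}\right\rceil,\qquad m_0=1+\left\lfloor\frac1{\delta\log q}\right\rfloor.$$

By (2), $\varepsilon\le\frac12$, $m_0\ge2$ and $m_0\log q\le2/\delta$. Let $c$ be as in Lemma 6, and put $L=\lceil2c/(\varepsilon\delta)\rceil$ and $C=\lceil24c/\varepsilon\rceil$. Then $8L\le Cn$.

Partition $Q$ into $n$ classes whose sizes differ by at most one. Let $G$ be obtained from the graph of Lemma 6 by making each class a clique. Its density is at most $2c/L+1/n\le\delta$. Take $f=f^G$.

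In any order given by Lemma 4 the classes are chains, and sets separated in the order are separated in $G$. So Lemma 5 applies, and every contact set has at most $C^n2^{O(1/\delta)}$ points. By Theorem 1,

$$s(f)\le n\log C+O(1/\delta). \tag{10}$$

It remains to estimate $C$. If $1/\delta\ge\log^2q$, then $m_0\ge\delta^{-1/2}$ and $c\le4t+1$. Otherwise $t>\log q/(2\log\log q)$, and $c\le2\log q+1=O(t\log4t)$. In both cases

$$\log C\le\log t+O(\log\log4t).$$

Finally, $n\le(1+2\varepsilon)/\delta+1$, while $\varepsilon\log C=O(1)$ and $\log C=O(1/\delta)$. Substitution in (10) gives the result. □

**Corollary 4.1.** *Under (2), the minimum of $s(f)$ over all $f$ of density at most $\delta$ is $\Theta(\delta^{-1}\log2t)$, and it is $(1+o(1))\delta^{-1}\log t$ as $t\to\infty$. The same holds for the minima of $s(f)$ and of $s_{\mathcal F}(f)$ over quadratics of density at most $\delta$.*

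**Proof.** The upper bounds follow from Theorem 4 and $s_{\mathcal F}\le s$. The lower bounds follow from Theorems 1–3 for large $t$, and from (5) for bounded $t$. □

In particular, suppose that $\delta\le q^{-a}$ for a fixed $a>0$. Then no method of linearization in the original variables can guarantee more than a constant multiple, depending on $a$, of the saving (5).

For $\mathcal F$, the restriction to quadratics in Corollary 4.1 is necessary.

**Theorem 5.** *For all $q$ and $\delta$ satisfying (2), there is an $f$ of degree at most 3 and density at most $\delta$ with $s_{\mathcal F}(f)\le4/\delta+2$.*

**Proof.** Single out a variable $x_0$. On the other indices, let $H$ consist of $n=\lceil4/\delta\rceil$ disjoint cliques whose sizes differ by at most one. The function

$$f(x)=\sum_{uv\in E(H)}(x_ux_v-x_0x_ux_v)$$

has density $8|E(H)|/q^2\le4/n\le\delta$.

On a termwise contact set, the replacement of every term is exact. Consider its points with $x_0=1$, and an edge $uv$ of $H$. No replacement of $x_ux_v$ is exact at both $(x_u,x_v)=(0,0)$ and $(1,1)$. No replacement of $-x_0x_ux_v$ is exact at both $(0,1)$ and $(1,0)$.

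Hence any two of these points differ in at most one coordinate of each clique. They have at most two distinct restrictions to each clique, so there are at most $2^n$ of them. Therefore $\mu_{\mathcal F}(f)\ge2^{q-1-n}$, and Theorem 1 applies. □

Together with (5), this gives the entry $\Theta(\delta^{-1})$ of Table 1.

## 5. Positive coefficients

Let all $a_j$ be positive. For $T\subseteq Q$, define the termwise minorant

$$g_T(x)=\sum_{j:\,|Q_j\setminus T|\le1}a_j\Bigl(1-\sum_{i\in Q_j}\bar x_i\Bigr).$$

When $T$ is the set of variables of a cover $M$, this is the extension rule $E(M)$ of [3]. We show that the minorants $g_T$ already give the best possible worst-case saving, asymptotically.

We use the theorem of Sah, Sawhney, Stoner and Zhao [15] that a graph with degrees $d_v$ has at least $\prod_v(d_v+2)^{1/(d_v+1)}$ stable sets. The function $\psi(d)=\log(d+2)/(d+1)$ is convex and decreasing. Hence a graph with at least $p$ vertices and average degree at most $d$ has at least $2^{p\psi(d)}$ stable sets.

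**Theorem 6.** *Assume (2), and let $\delta q\to\infty$.*

(i) *Every $f$ with positive coefficients and density at most $\delta$ satisfies $s_{\mathcal F}(f)\ge(1-o(1))\delta^{-1}\log(\delta q)$.*

(ii) *Some quadratic $f$ with positive coefficients and density at most $\delta$ satisfies $s(f)\le(1+o(1))\delta^{-1}\log(\delta q)$.*

**Proof.** (i) Identify 0–1 points with their supports. If $I\subseteq Z$ is stable in $G(f)$, then $g_{Z\setminus I}$ is exact at $Z$. Indeed, a retained term has at most one variable equal to zero at $Z$, so its replacement is exact. An omitted term has at least two indices outside $Z\setminus I$, at most one of which is in $I$, so it vanishes at $Z$.

Fix $0<\varepsilon\le\frac12$. By Lemma 2, $G(f)$ has an induced subgraph $H$ with $m\ge\varepsilon q$ vertices and maximum degree at most $\Delta=(1+\varepsilon)\delta m$. Call $Z$ *typical* if it contains at least $(1-\varepsilon)m/2$ vertices of $H$ and at most $(1+\varepsilon)m\Delta/8$ edges of $H$. By the bounded differences inequality, all but a fraction $2e^{-\varepsilon^2m/32}$ of the sets $Z$ are typical.

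A typical $Z$ induces in $H$ a graph of average degree at most $d=(1+\varepsilon)\Delta/(2-2\varepsilon)$. It therefore lies in the contact set of $g_T$ for at least $2^\sigma$ sets $T$, where

$$\sigma=\frac{(1-\varepsilon)m}2\,\psi(d)=(1+o(1))\left(\frac{1-\varepsilon}{1+\varepsilon}\right)^2\frac{\log(\delta q)}\delta.$$

Select each $T\subseteq Q$ independently with probability $\sigma2^{-\sigma}$. Add $g_Z$ for every point $Z$ left uncovered. Taking expectations,

$$\mu_{\mathcal F}(f)\le2^q\bigl(\sigma2^{-\sigma}+e^{-\sigma}+2e^{-\varepsilon^3q/32}\bigr).$$

Since $\sigma\to\infty$ and $\sigma=o(q)$, the right side is $2^{q-(1-o(1))\sigma}$. As $\varepsilon$ is arbitrary, (i) follows.

(ii) Let $X$ be a set of $k+2$ points of $\{0,1\}^k$. If every product $x_ux_v$ agreed on $X$ with an affine function, then by induction so would every monomial, and hence every function on $X$. This is impossible, since the affine functions form a space of dimension $k+1$.

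Thus the coefficient vectors for which $\sum_{u<v}a_{uv}x_ux_v$ is affine on $X$ form a proper subspace. There are at most $2^{k(k+2)}$ sets $X$. Some vector with entries in $\{1,\dots,2^{k(k+2)}+1\}$ therefore avoids all these subspaces. The corresponding quadratic agrees with no affine function at more than $k+1$ points.

Partition $Q$ into $n=\lceil1/\delta\rceil$ classes whose sizes differ by at most one. Let $f$ be the sum of such quadratics, one on each class. Its density is at most $1/n\le\delta$. A nonempty contact set is the set of minimizers of $f-g$, and is therefore a product of sets of minimizers over the classes. It has at most $(\delta q+2)^n$ points. By Theorem 1, $s(f)\le n\log(\delta q+2)$. Finally, $n=(1+o(1))/\delta$, because $\delta\le1/\log q\to0$. □

We conclude that, in the range (2) and in the sense of Table 1, the Balas–Mazzola family is as compact in the worst case as any linearization in the original variables for quadratic constraints and for constraints with positive nonlinear terms. For cubic constraints of mixed sign, its guaranteed saving falls short by a factor of order $\log2t$. We have not determined the constant in Corollary 4.1 for bounded $t$. Also, our hard examples use polynomially many variables that occur only linearly, and we do not know whether the same estimates hold when no such variables are allowed.
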